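# Local Minima of the Distributional Regularizer and Root Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph neural network (GNN) for node classification outputs a distribution on the labels at each node. Ji, Lee, Zhao, Tay and Yang regularize this output with a quadratic loss intended to make it smooth and non-uniform. We determine what the local minima of this loss look like. At a strict local minimum, each cluster of undecided nodes carries a root lattice of type $\mathsf A_d$, $\mathsf D_d$, $\mathsf E_6$ or $\mathsf E_7$, which quantizes its probabilities. All these types occur, and $\mathsf E_8$ does not. The classification gives an exact formula for the Wasserstein-type total variation of the output, a quantity that is NP-hard to compute in general. At every local minimum, strict or not, the total variation can be computed in polynomial time. It lies between the normalized loss and $4/3$ times that loss, and both bounds are attained.

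## I. Introduction

We study the regularizer proposed in [1] for semi-supervised node classification. The softmax output of a GNN is a matrix $X$ whose rows are distributions on the labels. In [1], the rows are regarded as the marginals of a *distributional graph signal*, that is, of a random labeling. Their total variation $\mathcal T_G(X)$ is the least expected number of edges whose ends receive different labels, over all random labelings with these marginals.

Because $\mathcal T_G$ is hard to evaluate, [1] replaces it by a Laplacian quadratic form and adds a concave term that favors confident rows. The resulting loss is
$$\mathcal L_0(X)=\operatorname{Tr}\big(X^\top(I-\mathbf A)X\big),$$
where $\mathbf A$ is the adjacency matrix. The two terms are justified by separate inequalities, and their joint effect is examined numerically. This leaves a natural question. *At a local minimum of $\mathcal L_0$, what uncertainty can remain, and what does the loss say about the total variation it replaced?*

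Existing estimates answer neither part. The rounding of [2] determines $\mathcal T_G$ from edgewise distances within a factor $2$, which is optimal for arbitrary marginals [3]. For regularized relaxations of labeling problems, [4] and [5] bound the cost of rounding a global minimum. In our setting that bound is additive and linear in the number of nodes.

Our answer starts from the observation that, under the form $\mathcal L_0$, changing the label of one node is a vector of squared length $2$. A local minimum therefore generates root lattices. We use them to classify the remaining uncertainty and to compute $\mathcal T_G$ exactly. To our knowledge, the question has not been considered before.

Section II fixes the notation. Section III states the results and relates them to earlier work. Section IV constructs every type of cluster, and Section V concludes. The remaining proofs are in the Appendix.

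## II. Distributional signals and lattices

### A. Total variation and the loss

Let $G=(\mathcal V,\mathcal E)$ be a simple graph with $n$ nodes, none of them isolated, and let $\mathbb S$ be a finite set of labels. We minimize $\mathcal L_0$ over the row-stochastic matrices indexed by $\mathcal V\times\mathbb S$. The rows of any set of training nodes, possibly empty, may be fixed to one-hot vectors.

A *labeling* $Z$ is a matrix with one-hot rows, and $\operatorname{cut}(Z)$ counts the edges whose ends have different labels. The total variation of [1] is the convex function
$$\mathcal T_G(X)=\min\{\mathbb E\operatorname{cut}(Z):\ Z\text{ a random labeling with }\mathbb EZ=X\}.$$
A random labeling that attains the minimum is an *optimal coupling*.

Write $B(Y,Y')=\operatorname{Tr}(Y^\top(I-\mathbf A)Y')$ and $Q(Y)=B(Y,Y)=\mathcal L_0(Y)$. We normalize the loss as
$$\mathcal R(X)=\frac{\mathcal L_0(X)+2|\mathcal E|-n}{2}=\sum_{ij\in\mathcal E}(1-X_i\cdot X_j)-\frac12\sum_{i,a}X_{ia}(1-X_{ia}),\tag{1}$$
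so that $\mathcal R(Z)=\operatorname{cut}(Z)$ for every labeling.

### B. Soft nodes and clusters

**Definition 1.** Let $S_i=\{a:X_{ia}>0\}$. Node $i$ is *soft* if $|S_i|\ge2$. The *overlap graph* has the soft nodes as vertices, and joins $i$ and $j$ when $ij\in\mathcal E$ and $S_i\cap S_j\neq\emptyset$. Its components are the *clusters* of $X$. A *rounding* of $X$ is a labeling that gives each node $i$ a label in $S_i$.

Let $W(X)$ be the space of real matrices whose $i$-th row is supported on $S_i$ and sums to zero, for every $i$. For a cluster $C$, let $\Lambda_C$ consist of the integer matrices in $W(X)$ that vanish outside the rows of $C$. We equip it with the form $B$. Its rank is
$$d_C=\sum_{i\in C}(|S_i|-1).$$
Different clusters give orthogonal lattices. We write $Y_C$ for $Y$ with the rows outside $C$ set to zero.

**Example 1.** Take two triangles, one labeled $a$ and the other $b$. Join a seventh node to one vertex of each, and give it the row $(1/2,1/2)$. This is a strict local minimum with one cluster, of rank $1$. Here $\mathcal T_G=1$ and $\mathcal R=3/4$.

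### C. Root lattices

We recall some facts from [6, Ch. 4]. The *norm* of a vector is its squared length, and a *root* is a vector of norm $2$. Suppose a positive definite integral lattice $\Lambda$ is generated by a set of roots whose non-orthogonality graph is connected. Then $\Lambda$ is an *irreducible root lattice*. It is isometric to one of
$$\mathsf A_{N-1}=\Big\{y\in\mathbb Z^N:\sum y_p=0\Big\},\qquad \mathsf D_d=\Big\{y\in\mathbb Z^d:\sum y_p\text{ even}\Big\}\quad(d\ge4),$$
or to $\mathsf E_6$, $\mathsf E_7$ or $\mathsf E_8$. The determinants are $N,4,3,2,1$, respectively. We write $\epsilon_p$ for the unit vectors in these coordinates.

The dual $\Lambda^*$ consists of the vectors in the span of $\Lambda$ that have integer products with all of $\Lambda$. Table I lists the nonzero classes of $\Lambda^*/\Lambda$, with their orders $q$ and least norms $h$. The lattice $\mathsf E_8$ has none. Within a class, all norms are congruent modulo $2$. In Lie theory, the shortest vectors of these classes are the weights of the minuscule representations.

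**Table I. Nonzero classes of irreducible root lattices.**

| Lattice | Class | $q$ | $h$ |
|---|---|---|---|
| $\mathsf A_{N-1}$ | coordinates $\equiv t/N \pmod 1$, $0<t<N$ | $N/\gcd(t,N)$ | $t(N-t)/N$ |
| $\mathsf D_d$ | vector: integer coordinates with odd sum | $2$ | $1$ |
| $\mathsf D_d$ | spinor (two classes): coordinates in $\frac12+\mathbb Z$ | $2$ for even $d$, $4$ for odd $d$ | $d/4$ |
| $\mathsf E_6$ | two classes | $3$ | $4/3$ |
| $\mathsf E_7$ | one class | $2$ | $3/2$ |

## III. Local minima of the regularizer

In this section, we take up the two properties the loss was designed for, first non-uniformity and then smoothness.

### A. Non-uniformity at local minima

**Theorem 1.**

(a) *Let $C$ be a cluster of a strict local minimum $X$. Then $\Lambda_C$ is an irreducible root lattice. The vectors $(Z-X)_C$, for all roundings $Z$, lie in a single nonzero class of $\Lambda_C^*/\Lambda_C$. The entries of $X_C$ are rational, and their least common denominator is the order of this class. In particular, $\mathsf E_8$ never occurs.*

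(b) *Up to isometry, every lattice and class in Table I occurs at a strict local minimum on some graph, with at most four labels and no training nodes.*

Thus the probabilities in a cluster of type $\mathsf A_d$ are multiples of $1/(d+1)$. In every other cluster, however large, the only possible nonzero probabilities are $1/4$, $1/3$, $1/2$, $2/3$ and $3/4$. The lattice also restricts the shape of the cluster.

**Proposition 1.** *At a strict local minimum, adjacent nodes have at most one label in common. In the overlap graph of a cluster of type $\mathsf A$, every cycle is a triangle. For type $\mathsf D$, the same holds after deleting one suitable node. A cluster of type $\mathsf E$ has at most seven nodes.*

One aim of [1] is to discourage connected regions with similar, nearly uniform rows. The first assertion is a precise guarantee of this kind.

### B. Smoothness at local minima

Let $q_C$ and $h_C$ be the entries of Table I for the class of $C$.

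**Theorem 2.** *At a strict local minimum $X$,*
$$\mathcal T_G(X)=\mathcal R(X)+\frac12\sum_C h_C .$$
*Some optimal coupling treats the clusters independently and, on each cluster $C$, picks uniformly from a list of $q_C$ labelings. Each of its outcomes cuts the fewest edges among all roundings of $X$.*

For instance, an $\mathsf E_7$ cluster contributes exactly $3/4$ to $\mathcal T_G-\mathcal R$, whatever graph surrounds it. The next two results do not require strictness.

**Theorem 3.** *At every local minimum $X$,*
$$\mathcal R(X)\le\mathcal T_G(X)\le\tfrac43\,\mathcal R(X).$$

A constant labeling attains the first bound, as does any other one-hot local minimum. Example 1 attains the second. Some hypothesis on $X$ is needed, since the matrix with uniform rows has $\mathcal T_G=0<\mathcal R$ on a cycle with at least two labels.

**Theorem 4.** *Given a rational local minimum $X$, one can compute $\mathcal T_G(X)$, an optimal coupling, and a rounding with the fewest cut edges in polynomial time. The number of labels is part of the input.*

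No such algorithm exists for arbitrary $X$ unless $\mathrm P=\mathrm{NP}$. It would let the ellipsoid method [7] minimize the convex function $\mathcal T_G$ with three differently labeled training nodes, which is the NP-hard three-terminal cut problem [8].

### C. Further discussions

Our results concern $\mathcal L_0$ as a function of the output matrix, with supervision modeled by fixed rows. A trained GNN is also constrained by its architecture, and a softmax reaches zero entries only in a limit. We make no claim about local minima in the network parameters.

*More on related works.* Up to a constant, $\mathcal R$ is an $\ell^2$-regularized Potts energy of the kind minimized in [5]. Suppose $X$ is a global minimum. Then $\mathcal R(X)$ is at most the least cut consistent with the training labels, so Theorems 3 and 4 round $X$ to within a factor $4/3$ of that cut. For this energy, this is a multiplicative counterpart of the additive bound in [5, Theorem 2].

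Classifying graphs with least eigenvalue at least $-2$ by root systems is due to Cameron, Goethals, Seidel and Shult [9]. The positive definite case is treated in [10] and, for signed graphs, in [11]. Our use of the second-order condition follows their idea, and Proposition 1 is an analogue of their description by trees and unicyclic graphs. The new ingredients are the class in $\Lambda_C^*/\Lambda_C$, which comes from the first-order condition, and the coupling in Theorem 2.

The inequality $\ge$ in Theorem 2 is an empty-sphere inequality, familiar from the theory of hypermetrics [12]. The difficulty lies in the equality, because a shortest vector of the class need not come from a labeling. Our exchange argument is in the spirit of equitable edge colorings [13]. Theorem 4 rests on the matching algorithm of [14], and the tractability of maximum cut on line graphs [15] is a precedent for it.

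## IV. Examples

In this section, we prove Theorem 1(b) and show the limits of Proposition 1. The following lemma lets us construct a cluster on its own.

**Lemma 1.** *Let $X$ be a row-stochastic matrix on a graph $H$, with every node soft. Computing in $H$, suppose that $Q\ge0$ on $W(X)$ and that $B(X,Y)\in\mathbb Z$ for every integer matrix $Y\in W(X)$. Then $X$ extends by one-hot rows to a local minimum on a graph containing $H$ as an induced subgraph. If $Q$ is positive definite on $W(X)$, the minimum is strict.*

Let $H$ be connected, with a proper coloring $c$ by $\mathbb Z/3$. Give node $i$ the labels $c(i)$ and $c(i)+1$, with probabilities $z_i$ and $1-z_i$, where $0<z_i<1$. Let $r_i$ be the matrix whose only nonzero row is row $i$, equal to $e_{c(i)}-e_{c(i)+1}$. The $r_i$ form a basis of the lattice, with Gram matrix $M=2I+\mathbf A_H$. Lemma 1 gives a strict local minimum whenever $M$ is positive definite and $Mz$ is integral. Up to sign, its class is that of $\sum z_ir_i$.

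### A. Types $\mathsf A$ and $\mathsf D$

Let $H$ be the line graph of a connected $3$-edge-colorable graph $F$. Then $M$ is the Gram matrix of the vectors $\epsilon_p+\epsilon_{p'}$, for the edges $pp'$ of $F$.

*Type $\mathsf A_{N-1}$, class $t$.* Put $q=N/\gcd(t,N)$. The integers in $[1,N-1]$ not divisible by $q$ run from $1$ to $N-1$ in steps of $1$ or $2$. Form a tree $F$ from a path by attaching one leaf to some inner vertices, so that these integers count the vertices to the left of the successive path edges. Then no edge of $F$ splits off a multiple of $q$ vertices.

After changing the signs of the coordinates on one side of the bipartition, the $r_i$ form a basis of $\mathsf A_{N-1}$. In a vector of class $t$, the coefficient of an edge that splits off $k$ vertices is congruent to $\pm kt/N$ modulo $1$, so it is not an integer. Take $z$ to be the fractional parts of these coefficients.

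*Type $\mathsf D_d$.* If $F$ has $d$ vertices and a single cycle, of odd length, then the $r_i$ have determinant $\pm2$ and form a basis of $\mathsf D_d$.

- For odd $d$, let $F$ be the $d$-cycle. Then $z\equiv1/2$ gives the vector class, and $z\equiv1/4$ gives a spinor class.
- For even $d\ge6$, let $F$ be a triangle with trees attached so that all degrees are $1$ or $3$. Then $z\equiv1/2$ gives a spinor class.

For the vector class with $d$ even, start from the three-label assignment on a $(d-1)$-cycle. Subdivide an edge whose ends share the label $a$, and give the new node the label $a$ and a fourth label. Set all nonzero probabilities to $1/2$. The Gram matrix is that of
$$\epsilon_1+\epsilon_2,\ \dots,\ \epsilon_{d-1}+\epsilon_d,\ \epsilon_d-\epsilon_1.$$
This is a basis of $\mathsf D_d$, and its half-sum $(0,1,\dots,1)$ lies in the vector class. For $d=4$ this also covers the spinor classes, since the three nonzero classes of $\mathsf D_4$ are equivalent under isometries.

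### B. Exceptional types

*Type $\mathsf E_6$.* Join a hub to all four vertices of a path and to one further leaf. Put $z=2/3$ at the two ends of the path and $z=1/3$ elsewhere. Then $Mz$ equals $3$ at the hub, $1$ at the leaf and $2$ on the path. Deleting the hub leaves a positive definite matrix of determinant $10$, with Schur complement $2-\frac65-\frac12=\frac3{10}$. Thus $M$ is positive definite of rank $6$ and determinant $3$.

*Type $\mathsf E_7$.* Let $H$ be a triangle and a pentagon sharing one vertex, and put $z\equiv1/2$. All degrees are even, so $Mz$ is integral. Deleting the shared vertex leaves a positive definite matrix of determinant $15$, with Schur complement $2-\frac23-\frac65=\frac2{15}$. Thus $M$ is positive definite of rank $7$ and determinant $2$.

Both graphs are $3$-colorable, which completes the proof of Theorem 1(b).

### C. Non-strict minima and the choice of diagonal

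Let $H$ be any connected regular graph of degree at least $2$. Use its edges as labels, and let each row be uniform on the incident edges. For $Y\in W(X)$ we have $B(X,Y)=0$ and
$$Q(Y)=\sum_{e=ij}(Y_{ie}-Y_{je})^2.$$
By Lemma 1, $H$ is a cluster of a local minimum, so Proposition 1 needs strictness.

For any $\delta>0$, the same construction gives a strict local minimum of $\mathcal L_0(X)+\delta\|X\|_F^2$, once the margin $\kappa$ in the proof of Lemma 1 exceeds $\delta$. Hence the matrix $I-\mathbf A$ chosen in [1] is at a threshold. For $(1+\delta)I-\mathbf A$, every such graph $H$ is a cluster of a strict local minimum.

## V. Conclusion

We have described the uncertainty that survives at strict local minima of the regularizer of [1]. Its possible types are exactly the nonzero dual classes of the irreducible root lattices. These classes give the denominators of the probabilities and the exact gap between the loss and the total variation. At all local minima, the total variation is efficiently computable and within a factor $4/3$ of the normalized loss.

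## Appendix: Proofs of theoretical results

Call $X$ *stable* if $B(X,Y)=0$ and $Q(Y)\ge0$ for all $Y\in W(X)$. Call it *rigid* if, in addition, $Q$ is positive definite on $W(X)$. Since $X+sY$ is feasible for small $s$ of either sign, local minima are stable and strict local minima are rigid. We prove Theorem 1(a), Proposition 1 and Theorem 2 for all rigid matrices.

For a stable $X$ and a rounding $Z$, expanding $Q(Z)$ around $X$ gives
$$\operatorname{cut}(Z)=\mathcal R(X)+\frac12\sum_CQ\big((Z-X)_C\big).\tag{2}$$
A random labeling with mean $X$ is almost surely a rounding of $X$.

For distinct $a,b\in S_i$, let $r_{i,ab}$ be the matrix whose only nonzero row is row $i$, equal to $e_a-e_b$. These are the *elementary roots*. Below, *entries* refer to matrices, while *coordinates* refer to the models of Section II-C.

### Proof of Theorem 1(a)

The elementary roots of $C$ have norm $2$ and generate $\Lambda_C$. Those at one node are connected under non-orthogonality. If $i,j$ are adjacent soft nodes with a common label $a$, then $B(r_{i,ab},r_{j,ac})\in\{-1,-2\}$. So the whole generating set is connected, and $\Lambda_C$ is an irreducible root lattice.

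For $Y\in\Lambda_C$ and a rounding $Z$, stability gives
$$B\big((Z-X)_C,Y\big)=B(Z-X,Y)=B(Z,Y)\in\mathbb Z.$$
Hence $(Z-X)_C\in\Lambda_C^*$. Changing $Z$ adds an element of $\Lambda_C$. For an integer $k$, we have $k(Z-X)_C\in\Lambda_C$ exactly when $kX_C$ is integral. This identifies the order of the class. It is not $1$, because the rows of $C$ are soft. ∎

### Proof of Theorem 2

By (2) and Theorem 1(a), every rounding cuts at least $\mathcal R(X)+\frac12\sum h_C$ edges. It remains to find, for each cluster, $q=q_C$ roundings that average to $X$ on $C$ and satisfy $Q((Z-X)_C)=h_C$. Fix $C$ and discard the other rows.

The matrix $qX$ is nonnegative and integral, with row sums $q$. It is therefore a sum of roundings $Z_1,\dots,Z_q$. Put $\omega_k=Z_k-X$, so that $\sum\omega_k=0$. Call the family *optimal* if it minimizes $\sum Q(\omega_k)$ among all such families. We show that $Q(\omega_k)=h_C$ for all $k$ in an optimal family.

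*Exchanges.* Fix $k\ne l$. The difference $Z_k-Z_l$ is a sum of elementary roots in distinct rows. Exchanging some rows between $Z_k$ and $Z_l$ reverses the signs of the corresponding terms and preserves $\omega_k+\omega_l$. By the parallelogram law, $Q(Z_k-Z_l)$ is therefore least among all choices of signs.

If two terms $\rho,\rho'$ are not orthogonal, then $B(\rho,\rho')=\pm1$, since they are linearly independent roots. Replace them by the single root $\rho\mp\rho'$, and repeat. We obtain pairwise orthogonal roots $\rho_1,\dots,\rho_s$ that occupy disjoint sets of rows and have entries in $\{0,\pm1\}$. Every sum $\pm\rho_1\pm\dots\pm\rho_s$ is the value of $Z_k-Z_l$ after some exchange. Hence
$$Q(\omega_k-\omega_l)\le2s.\tag{3}$$
A nonempty signed sum of the $\rho_j$ has an entry $\pm1$, so
$$\rho_1,\dots,\rho_s\text{ are linearly independent in }\Lambda_C/2\Lambda_C.\tag{4}$$

*Type $\mathsf E$.* By (4), the $\rho_j$ span an $s$-dimensional subspace on which $B$ vanishes modulo $2$. The radical of $B$ modulo $2$ is isomorphic to the $2$-torsion of $\Lambda_C^*/\Lambda_C$. It has dimension $0$ for $\mathsf E_6$ and $1$ for $\mathsf E_7$. Thus $s\le3$ and $s\le4$, respectively.

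For $\mathsf E_7$ we have $\omega_2=-\omega_1$, so (3) gives $Q(\omega_k)\le2$. For $\mathsf E_6$, the relation $\omega_1+\omega_2+\omega_3=0$ gives
$$9Q(\omega_1)=2Q(\omega_1-\omega_2)+2Q(\omega_1-\omega_3)-Q(\omega_2-\omega_3)\le24,$$
and likewise for $\omega_2$ and $\omega_3$. In both cases $Q(\omega_k)<h_C+2$. Norms in a class are congruent modulo $2$, so $Q(\omega_k)=h_C$.

*Coordinates in types $\mathsf A$ and $\mathsf D$.* Two orthogonal roots either use disjoint coordinates or are *twins*, of the form $\pm(\epsilon_p+\epsilon_{p'})$ and $\pm(\epsilon_p-\epsilon_{p'})$. Type $\mathsf A$ has no twins. In type $\mathsf D$, the $\rho_j$ contain at most one pair of twins. Indeed, two pairs would have a signed sum $2\epsilon_p+2\epsilon_{p''}\in2\mathsf D_d$, contrary to (4).

Let $o$ be the number of odd coordinates of $\omega_k-\omega_l$. Exchanges do not alter $o$. Hence $2s=o$ without twins, and $2s=o+4$ with twins. From (3) we conclude the following.

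(∗) All coordinates of $\omega_k-\omega_l$ lie in $\{0,\pm1\}$, except that in type $\mathsf D$ one coordinate may be $\pm2$. In that event there are twins and (3) is an equality, so every choice of signs for the $\rho_j$ gives an optimal family.

*Type $\mathsf A$.* In each coordinate, the values of the $\omega_k$ are congruent to $t/N$ modulo $1$, sum to zero, and differ by at most $1$. They therefore equal $t/N$ or $t/N-1$. Each $\omega_k$ has coordinate sum zero, so it takes the second value $t$ times and has norm $t(N-t)/N$.

*Type $\mathsf D$ with $q=2$.* Apply (∗) to $\omega_1-\omega_2=2\omega_1$. In the vector class all its coordinates are even, so $Q(\omega_1)=1$. In a spinor class they are all odd, so $Q(\omega_1)=d/4$.

*Type $\mathsf D$ with $q=4$.* Here $d$ is odd. In each coordinate, the four values lie in $\frac12+\mathbb Z$, sum to zero, and differ by at most $2$. Up to order and sign, they are
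$$\left(\tfrac12,\tfrac12,-\tfrac12,-\tfrac12\right)\quad\text{or}\quad\left(\tfrac32,-\tfrac12,-\tfrac12,-\tfrac12\right).\tag{5}$$
Call $Z_k$ *bad* if $\omega_k$ has a coordinate $\pm3/2$. We must show that no member of an optimal family is bad.

First we locate the twins. For a position $(i,a)$ with $a\in S_i$, there is $w\in\mathsf D_d^*$ such that $Y_{ia}=w\cdot Y$ on the span of $\Lambda_C$. Then $X_{ia}\equiv-w\cdot\omega_1\pmod 1$, and there are two cases.

- If $w\in\mathbb Z^d$, then $X_{ia}=1/2$, and the $(i,a)$ entry of every $2\epsilon_p$ is even.
- If $w\in(\frac12+\mathbb Z)^d$, then $X_{ia}\in\{1/4,3/4\}$ because $d$ is odd, and the $(i,a)$ entry of every $2\epsilon_p$ is odd.

The sum of two twins among the $\rho_j$ is some $\pm2\epsilon_p$ and has entries in $\{0,\pm1\}$. So the twins together occupy exactly the positions where $X_{ia}\in\{1/4,3/4\}$. Each twin has two nonzero entries in some row, and these two positions cannot both have probability $3/4$. Hence *each twin is nonzero at some position where $X_{ia}=1/4$.*

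Suppose $Z_k$ is bad. By (5) and (∗), twins occur for the pair $k,l$ for every $l\ne k$. At a position with $X_{ia}=1/4$, the entry of $Z_k$ then differs from those of the three other labelings. Exactly one of the four entries is $1$. Hence *a bad member of any optimal family has a $1$ at every position where $X_{ia}=1/4$.*

Now let $Z_1$ be bad, and let $p,p'$ be the coordinates of the twins for the pair $1,2$. At both coordinates $\omega_1-\omega_2$ is even, so $\omega_1+\omega_2$ is odd, and by (5) it equals $\pm1$. Reflect coordinates so that it equals $1$ at both. Put $\rho=\epsilon_p+\epsilon_{p'}$ and $\rho'=\epsilon_p-\epsilon_{p'}$.

Fix the signs of the other $\rho_j$, and consider the two exchanges in which the twins contribute $\rho+\rho'$ and $\rho-\rho'$. Both give optimal families by (∗). In the first, $\omega_1$ equals $3/2$ at $p$. In the second, it equals $3/2$ at $p'$. Both versions of $Z_1$ are thus bad, so they agree at every position with $X_{ia}=1/4$. But they differ by the twin $\rho'$, a contradiction. ∎

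### Proof of Theorem 3

The lower bound follows from (2). For the upper bound, consider a soft node $i$ of a local minimum. Row $i$ of $(I-\mathbf A)X$ takes its least value at every label of $S_i$, since otherwise moving mass within the row would decrease the loss. This row sums to $1-\deg i\le0$. Therefore
$$(\mathbf AX)_{ia}\ge X_{ia}\qquad\text{for all soft }i\text{ and }a\in S_i.\tag{6}$$
We prove the bound for all stable matrices satisfying (6).

*Sliding.* Let $0\ne Y\in W(X)$ have $Q(Y)=0$. By semidefiniteness, $Y$ is orthogonal to $W(X)$. The feasible matrices $X+sY$ thus form a segment of stable matrices on which $\mathcal R$ is constant. The endpoints have strictly smaller supports than $X$. Since $\mathcal T_G$ is convex, it suffices to prove the bound at the endpoints.

Suppose adjacent nodes $i,j$ share two labels $a,b$. Then $Y=r_{i,ab}+r_{j,ab}$ has norm zero. For a soft node $l$, row $l$ of $(I-\mathbf A)Y$ is a multiple of $e_a-e_b$. It is constant on $S_l$, by orthogonality, and so vanishes on $S_l$. Thus sliding along $Y$ preserves (6). By induction on the size of the support, we may assume that adjacent nodes share at most one label.

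Fix such an $X$. Let $\mathcal E'$ be the set of edges whose ends share a label in $X$, and mark each of these edges with that label. By (6), for every soft $i$ and every $a\in S_i$, some edge at $i$ is marked $a$.

Further sliding writes $X$ as a convex combination of rigid matrices $X'$, with supports inside that of $X$ and with $\mathcal R(X')=\mathcal R(X)$. It suffices to bound $\mathcal T_G(X')$. For an edge $ij$ marked $a$, put $u=X'_{ia}$ and $v=X'_{ja}$. Then $X'_i\cdot X'_j=uv$. Every fractional entry of $X'$ appears as some $u$ or $v$, so (1) gives
$$\begin{aligned}2\mathcal R(X')&\ge\sum_{\mathcal E'}\big[2(1-uv)-u(1-u)-v(1-v)\big]\\&=\sum_{\mathcal E'}\big[(1-u)+(1-v)+(u-v)^2\big].\end{aligned}$$

Let $C$ range over the clusters of $X'$. The terms $1-u$ and $1-v$ add up to at least
$$\sum_i\sum_{a\in S_i}(1-X'_{ia})=\sum_i(|S_i|-1)\ge\sum_Cd_C .$$
A cluster of rank $1$ is a single node with two entries $1/2$. Each of its two labels marks an incident edge. At the other end of that edge $v\in\{0,1\}$, since otherwise that end would belong to the cluster. These two edges contribute $1/2$ to $\sum(u-v)^2$, and no edge is counted for two clusters. Hence
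$$2\mathcal R(X')\ge\sum_Cd_C+\tfrac12\,\#\{C:d_C=1\}.$$
By Table I, $h_C=1/2$ when $d_C=1$, and $h_C\le d_C/3$ otherwise. So $2\mathcal R(X')\ge3\sum h_C$, and Theorem 2 gives $\mathcal T_G(X')\le\frac43\mathcal R(X')$. ∎

### The roots at one node

The next two proofs use the following observation. Suppose $\Lambda_C$ is mapped linearly into $\mathbb Z^N$, preserving products. Fix a node $i$ and $a_0\in S_i$. The images of the roots $r_{i,aa_0}$ are sums of two signed unit vectors and have pairwise products $1$. They thus form a pairwise intersecting family of two-element sets, which is a star or a triangle. We obtain two cases.

- *Star:* there are signed unit vectors $f_a$, $a\in S_i$, on distinct coordinates, with $r_{i,ab}\mapsto f_a-f_b$.
- *Triangle:* $|S_i|=4$, and the three images are $f_1+f_2$, $f_1+f_3$, $f_2+f_3$ for signed unit vectors $f_1,f_2,f_3$.

### Proof of Proposition 1

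If adjacent nodes shared labels $a,b$, then $r_{i,ab}+r_{j,ab}$ would have norm zero. So each edge of the overlap graph carries exactly one label.

The three edges of a triangle carry distinct labels. Otherwise its nodes would share a label $a$, and a sum $r_{i,ab}+r_{j,ac}+r_{l,ac'}$ would have norm $6-6=0$. In a $K_4$, each node would therefore see three distinct labels. Give the edges of a $4$-cycle in it alternating values $\pm1$, and enter each value at both ends of its edge, under the label of that edge. This is an element of $W(X)$ of norm $8-8=0$. Hence the overlap graph has no $K_4$.

Consider a set of nodes whose elementary roots all have the form $\epsilon_p-\epsilon_{p'}$, as is always so in type $\mathsf A$. The triangle case above is impossible, since $f_1,f_2,f_3$ cannot have pairwise opposite signs. So the elementary roots at $i$ are the vectors $\epsilon_p-\epsilon_{p'}$ with $p\neq p'$ in some set $P_i$ of coordinates.

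The incidence graph between nodes and coordinates is a forest, because a cycle would give a vanishing sum of elementary roots in distinct rows. Two nodes overlap exactly when they have non-orthogonal elementary roots, that is, when $P_i\cap P_j\ne\emptyset$. The nodes of any cycle in the overlap graph must therefore share one coordinate. They form a clique, so the cycle is a triangle.

In type $\mathsf D$, the forms $Y\mapsto Y_{ia}$ generate $\Lambda_C^*$. One of them is thus represented by some $w\in(\frac12+\mathbb Z)^d$. Reflect coordinates to make $w$ positive. The elementary roots at nodes other than $i$ are orthogonal to $w$, so they have the form $\epsilon_p-\epsilon_{p'}$. The preceding argument applies after deleting $i$. In type $\mathsf E$, we have $|C|\le d_C\le7$. ∎

### Proof of Theorem 4

We use only that $Q\ge0$ on $W(X)$. The definition of $\mathcal T_G(X)$ is a linear program with one variable per rounding. By the equivalence of separation and optimization [7, Ch. 6], applied to its dual, it suffices to minimize $\operatorname{cut}(Z)$ plus an arbitrary rational linear function of $Z$ over the roundings.

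Fix a rounding $Z_0$. The objective equals $\frac12Q(Z-Z_0)$ plus an affine function, so it splits over the clusters. For a cluster $C$, let $\bar\Lambda$ be $\Lambda_C$ modulo the radical of $B$. The connectivity argument of Theorem 1(a) shows that $\bar\Lambda$ is an irreducible root lattice. The quadratic term depends only on the image in $\bar\Lambda$.

*Rank at most $8$.* Choose at most eight elementary roots whose images span $\bar\Lambda\otimes\mathbb R$. The image of a sum of at most $n$ elementary roots is determined by its products with the chosen roots. These products are integers in $[-2n,2n]$, so there are $O(n^8)$ possible images. Process the nodes in turn, recording the least linear cost of reaching each image. Add the quadratic term at the end.

*Rank above $8$.* The type is $\mathsf A$ or $\mathsf D$. There are polynomially many roots, and they are obtained from the generators by repeated reflections. Listing them and extracting simple roots gives standard coordinates in polynomial time. We now form a program in $0/1$ variables.

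- A star node has variables $z_a$ with $\sum_az_a=1$. It contributes $\sum_az_af_a$ plus a constant to the image of $Z-Z_0$.
- A triangle node has variables $y_0,\dots,y_3$ with $2y_0+y_1+y_2+y_3=2$. It contributes $y_1f_1+y_2f_2+y_3f_3$ plus a constant. The four solutions correspond to its four labels. They are affinely independent, so any label costs are affine in $y$.
- Each coordinate $p$ of the image is set equal to $\sum_{k=1}^n(u_{pk}-u'_{pk})$, where $u_{pk}$ and $u'_{pk}$ both cost $k-\frac12$. The least cost of representing an integer $x$ in this way is $x^2/2$.

The constraint matrix is integral, and the absolute values in each column sum to at most $2$. Integer programs with such a matrix and with bounds on the variables are solvable in polynomial time [14], [16, Ch. 36]. ∎

### Proof of Lemma 1

Put $c=(I-\mathbf A_H)X$. For $a,b\in S_i$, the number $c_{ia}-c_{ib}=B(X,r_{i,ab})$ is an integer. Fix a margin $\kappa>0$. Choose $\theta_i$ so that $c_{ia}+\theta_i$ is an integer for $a\in S_i$ and is at least $\kappa$ for every label $a$.

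For each label $a$, add a large clique of $K$ nodes labeled $a$. For $a\in S_i$, join $i$ to $c_{ia}+\theta_i$ nodes of that clique.

In the new graph, row $i$ of $(I-\mathbf A)X$ equals $-\theta_i$ on $S_i$ and is at least $\kappa-\theta_i$ elsewhere. At a clique node, the entry for its own label is at most $2-K$, and the other entries are at least $-|H|$. For large $K$, every row is therefore constant on its support and larger by at least $\kappa$ outside it.

Let $X+Y$ be feasible, and let $\eta$ be its total mass outside the supports. Then $B(X,Y)\ge\kappa\eta$. We can write $Y=Y'+Y''$ with $Y'\in W(X)$ and $\|Y''\|_F\le2\eta$. Hence
$$Q(X+Y)-Q(X)\ge2\kappa\eta+Q(Y')-O(\eta\|Y\|_F).$$
This is nonnegative for small $Y$. If $Q$ is positive definite on $W(X)$, it is positive for small $Y\ne0$. The same estimate verifies Example 1. ∎
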